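\documentclass[preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{{\rm D_{KL}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Stuck at the Cusp: A $\log^2 M$ Threshold for Closed-Loop Learning in Finite Algebraic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In closed-loop learning a model is refitted again and again to $M$ of its own samples and $m$ fresh external ones. In exponential families, $m=1$ can prevent model collapse however large $M$ is. We determine what replaces this rule when singular models are allowed. We consider exact maximum likelihood in semialgebraic models on a finite state space, with an external source of full support. This class includes restricted and deep Boltzmann machines and hidden Markov models. We prove that in every such model $C\log^2M$ external samples per iteration prevent collapse from any initial condition, where $C$ depends on the model and on the source. This order is optimal for the class: for every $K$ there is a one-parameter model with five states in which collapse can persist for $M^{\sqrt m}$ iterations whenever $m\le K\log^2M$. For any fixed $m$, there is such a model whose stationary state collapses onto a single configuration as $M\to\infty$, although the model contains the ground truth. The model is held in the collapsed state by the fluctuations of the external data themselves.
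\end{abstract}

\maketitle

\textit{\textbf{Introduction}}--.
A generative model that is repeatedly trained on its own output tends to lose diversity, a phenomenon known as model collapse~\cite{shumailov,alemohammad}. How much data from outside does it take to stop this? Guarantees for broad classes of models ask that a fixed fraction of the training set be real~\cite{bertrand,marchi}, or that the data of past generations be kept~\cite{gerstgrasser,barzilai,wang}. In Gaussian estimation the real fraction may tend to zero~\cite{turgeman}.

Jangjoo, Marsili and Roudi~\cite{jmr} found a striking answer for Exponential Families (EF). Suppose that each Maximum Likelihood (ML) fit uses $M$ self-generated samples and $m$ samples from a distribution $q$. In a continuous time limit, they obtained a stationary density proportional to $e^{-2m\KL(q|\theta)}$ for the natural parameters. On a finite state space with $q>0$, this is normalizable already for $m=1$. Thus one external sample balances arbitrarily many synthetic ones. Their derivation needs an invertible Fisher information matrix, and they left open the case of singular models~\cite{watanabe}, to which most models with hidden units belong.

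Here we answer this question for semialgebraic models with finitely many states, working directly with the discrete dynamics. The one-sample rule fails in this class, and so does the rule with any other constant in place of one. Yet it fails only by logarithms: a number of external samples of order $\log^2M$ protects every model of the class, and no smaller order does. We first prove sufficiency, by constructing a substitute for the entropy on an arbitrary singular model. We then prove necessity, by showing that a cusp can turn the sampling noise of the external data into a drift towards collapse.

\textit{\textbf{Closed-loop learning in algebraic models}}--.
Let $s$ take $n$ values. A set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. An \emph{algebraic model} $\F$ is the closure of a nonempty semialgebraic set of strictly positive distributions of $s$. We assume no smoothness, identifiability or convexity.

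Restricted and deep Boltzmann machines and sigmoid belief networks are algebraic models. Indeed, their visible distributions are rational functions of the exponentials of the weights, and rational images of semialgebraic sets are semialgebraic~\cite{bcr}. The same holds for finite mixtures of product distributions and for hidden Markov models of fixed length.

Fix a strictly positive distribution $q$, not necessarily in $\F$. Start from any $p_0\in\F$. Iteration $t\ge0$ has two steps.
\begin{description}
\item[Sample] Take $M$ samples from $p_t$ and $m$ new samples from $q$, all independent. Let $k_s$ be the total number of occurrences of $s$.
\item[Fit] Choose
\begin{equation}\label{eq:ml}
p_{t+1}\in\arg\max_{p\in\F}\sum_s k_s\log p(s),
\end{equation}
breaking ties by any fixed rule.
\end{description}
We write $\langle\cdots\rangle$ for expectations and $\KL(q|p)=\sum_sq(s)\log[q(s)/p(s)]$. This divergence is large exactly when $p$ has almost lost some state. We say that a schedule $m=m(M)$ \emph{protects} $(\F,q)$ if, for some integer $\beta\ge1$ and $T=M^\beta$,
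\begin{equation}\label{eq:protect}
\lim_{R\to\infty}\ \limsup_{M\to\infty}\ \sup_{p_0}\ \frac1T\sum_{t=1}^TP\{\KL(q|p_t)>R\}=0 .
\end{equation}
This is a finite-time counterpart of the normalizability criterion of Ref.~\cite{jmr}, whose time scale corresponds to $\beta=1$.

\textit{\textbf{Protection by $\log^2M$ external samples}}--.
Our first result applies to all algebraic models.

\begin{theorem}\label{thm:upper}
For every algebraic model $\F$ and every strictly positive $q$ there is a constant $C$ with the following property. If $M\ge2$ and $C\log^2M\le m\le M$, then for every $p_0\in\F$ and every $T\ge M$,
\begin{equation}\label{eq:upper}
\frac1T\sum_{t=1}^T\big\langle\min\{\KL(q|p_t),M\}\big\rangle\le C .
\end{equation}
In particular, $\langle\min\{\KL(q|p),M\}\rangle\le C$ in every stationary state.
\end{theorem}

The truncation at $M$ accounts for the rare iterations in which some state is not sampled at all, when the divergence may be infinite.

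In an EF, collapse can be tracked through the entropy~\cite{jmr}. The gradient flow of the entropy in the Fisher metric raises the temperature, and an EF is invariant under changes of temperature. Models with hidden variables generally lack this invariance. We show that they still have a function that does the same job. It is convenient to use the coordinates $y_s=\sqrt{p(s)}$, in which the Fisher metric is Euclidean up to a constant.

\begin{proposition}\label{prop:V}
Let $Y\subset[0,1]^n$ be compact and semialgebraic. There are a finite partition of $Y$ into $C^1$ submanifolds, a function $V\in C^1(\R^n)$ and a constant $C$ such that $v=\nabla V$ is tangent to each of these submanifolds and, with $0\log(1/0)=0$,
\begin{align}
|v_s(y)-y_s\log(1/y_s)|&\le Cy_s &&(y\in Y),\label{eq:temp}\\
|v(y)-v(z)|&\le C|y-z|\,\big(1+\big|\log|y-z|\big|\big)&&(y\ne z).\label{eq:loglip}
\end{align}
\end{proposition}

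Eq.~\eqref{eq:temp} says that $v$ raises the temperature, up to a bounded correction of the energies $-\log p(s)$. Eq.~\eqref{eq:loglip} holds even when $y$ and $z$ lie on different sheets of the model. This matters because the ML estimate can jump between sheets.

The threshold can now be understood as follows. Let $L=-\sum_sq(s)\log p(s)$. In one iteration the external samples increase $V$ by about $mL/M$. A jump $\delta$ of the estimate costs at most about $|\delta|^2\log M$. The fluctuations of the external log-likelihood, of size $\sqrt m\,L$, can sustain jumps with $M|\delta|^2\sim\sqrt m\,L$. The gain beats the cost when $\sqrt m\gg\log M$. Appendix~\ref{appA} proves Theorem~\ref{thm:upper} along these lines, and Appendix~\ref{appB} proves Proposition~\ref{prop:V}.

\textit{\textbf{Collapse in spite of external samples}}--.
There are models in which this cost is actually paid.

\begin{theorem}\label{thm:lower}
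Let $K>0$ and $m_0\ge1$, and let $\beta$ be an integer that is large enough in terms of $m_0$. There are an algebraic model $\F$ on the states $\{0,\dots,4\}$, given by a piecewise polynomial curve, and a strictly positive $q\in\F$ such that the following hold.

(a) For all large $M$ there is $p_0\in\F$ such that, whenever $1\le m\le K\log^2M$,
\begin{equation}\label{eq:trap}
P\big\{p_t(0)\ge1-M^{-1/3}\ \text{for all}\ t\le M^{\beta\sqrt m}\big\}\ge1-3/M .
\end{equation}

(b) For every fixed $m$ with $1\le m\le m_0$, collapse occurs from all initial conditions:
\begin{equation}\label{eq:stat}
\lim_{M\to\infty}\ \sup_{p_0}\ \sup_{T\ge M^\beta}\ \frac1T\sum_{t=1}^T\langle1-p_t(0)\rangle=0 .
\end{equation}
In particular, $p(0)\to1$ in probability along any sequence of stationary states.
\end{theorem}

The model has a parameter $\theta\in[-1,1]$, with
\begin{equation}\label{eq:model}
p(1)=w(\theta)\Big(1+\frac\theta2\Big),\quad p(2)=w(\theta)\Big(1-\frac\theta2\Big),\quad p(3)=g(\theta),\quad p(4)=g(-\theta),
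\end{equation}
and the remaining mass on $s=0$. For a large integer $A$ we set
\begin{equation}\label{eq:wg}
\begin{aligned}
w&=\theta^2/2,\quad g=\theta^{2A}&&(0\le\theta\le\tfrac14),\\
w&=\theta^2/2,\quad g=\theta^{4A}&&(-\tfrac14\le\theta\le0),\\
w&=g=(1-|\theta|)/8&&(|\theta|\ge\tfrac12).
\end{aligned}
\end{equation}
In between we take any $C^3$ piecewise polynomial interpolation with values in $(0,1/8]$ and with $w$ even. The curve consists of two loops. They leave the point mass on $s=0$ together, forming a cusp at $\theta=0$, and they return to it at $\theta=\pm1$.

Near the cusp, one branch explains state $3$ much better than the other does, and the reverse is true of state $4$. A chance excess of either state in the external sample therefore moves the fit to the corresponding branch. Like a projection from one side of a wedge to the other, each such move brings the fit closer to the tip. This ratchet overcomes the average outward push of the external data as long as $\sqrt m\log M\gg m$. The proof is in Appendix~\ref{appC}.

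\begin{corollary}
A schedule with $1\le m(M)\le M$ protects every algebraic model, for every strictly positive $q$, if and only if $m(M)/\log^2M\to\infty$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:upper} and Markov's inequality. If the ratio does not diverge, pass to a subsequence on which $m\le K\log^2M$ and $m$ either diverges or is constant. Since $q>0$, we have $\KL(q|p)\to\infty$ as $p(0)\to1$. In the first case Eq.~\eqref{eq:trap} contradicts Eq.~\eqref{eq:protect} for every polynomial horizon. In the second case Eq.~\eqref{eq:trap} does so for horizons up to $M^\beta$, and Eq.~\eqref{eq:stat} does so for longer ones.
\end{proof}

\textit{\textbf{Discussion}}--.
The main message of Ref.~\cite{jmr}, that a vanishingly small amount of external data can control a closed loop, extends to all algebraic models, including Boltzmann machines with any number of hidden layers. Its literal form does not. In the stationary state of an EF, external data enter only through their average log-likelihood. At a singularity their fluctuations matter too, and they can reverse the direction of the drift. The trapping time guaranteed by Eq.~\eqref{eq:trap} even grows with $m$ throughout the range $m\le K\log^2M$.

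These results have limits. They concern exact ML on finite state spaces, and the constant in Theorem~\ref{thm:upper} is not explicit. That theorem excludes collapse, but it does not assert convergence to $q$. The threshold is a worst case over the class, and we do not know whether restricted Boltzmann machines themselves need more than one external sample. Finally, softmax networks with learned features, such as transformers, are in general not semialgebraic. Whether $\log^2M$ samples also protect them remains open.

\begin{thebibliography}{99}
\bibitem{shumailov} I.~Shumailov \emph{et al.}, Nature \textbf{631}, 755 (2024).
\bibitem{alemohammad} S.~Alemohammad \emph{et al.}, \emph{Self-consuming generative models go MAD}, ICLR (2024).
\bibitem{bertrand} Q.~Bertrand \emph{et al.}, \emph{On the stability of iterative retraining of generative models on their own data}, ICLR (2024).
\bibitem{marchi} M.~Marchi, J.~P.~Silvestre, B.~Gharesifard and P.~Tabuada, arXiv:2609.18878.
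\bibitem{gerstgrasser} M.~Gerstgrasser \emph{et al.}, arXiv:2404.01413.
\bibitem{barzilai} D.~Barzilai and O.~Shamir, \emph{When models don't collapse: on the consistency of iterative MLE} (2025).
\bibitem{wang} K.~Wang, H.~Niu and D.~Li, arXiv:2602.16065.
\bibitem{turgeman} R.~Turgeman and T.~Tirer, arXiv:2611.00259.
\bibitem{jmr} F.~Jangjoo, M.~Marsili and Y.~Roudi, arXiv:2506.20623.
\bibitem{watanabe} S.~Watanabe, \emph{Algebraic Geometry and Statistical Learning Theory} (Cambridge University Press, 2009).
\bibitem{bcr} J.~Bochnak, M.~Coste and M.-F.~Roy, \emph{Real Algebraic Geometry} (Springer, 1998); L.~van den Dries, \emph{Tame Topology and O-minimal Structures} (Cambridge University Press, 1998).
\bibitem{parusinski} A.~Parusi\'nski, Ann. Sci. \'Ec. Norm. Sup\'er. \textbf{27}, 661 (1994). For the derivative bound see also C.~Fefferman and G.~K.~Luli, arXiv:2101.06334, Sec.~3.6.
\bibitem{bm} H.~Hironaka, Ann. of Math. \textbf{79}, 109 (1964); E.~Bierstone and P.~D.~Milman, Publ. Math. IH\'ES \textbf{67}, 5 (1988).
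\bibitem{stein} E.~M.~Stein, \emph{Singular Integrals and Differentiability Properties of Functions} (Princeton University Press, 1970), Ch.~VI.
\bibitem{mostowski} T.~Mostowski, Dissertationes Math. \textbf{243} (1985); I.~Halupczok and Y.~Yin, arXiv:1509.02376.
\bibitem{fil} C.~Fefferman, A.~Israel and G.~K.~Luli, Geom. Funct. Anal. \textbf{26}, 422 (2016).
\end{thebibliography}

\appendix

\section{The entropy balance}
\label{appA}

We prove Theorem~\ref{thm:upper}, applying Proposition~\ref{prop:V} to $Y=\{\sqrt p:p\in\F\}$. Constants $c,C>0$ depend only on $\F$ and $q$. By enlarging the constant in the theorem we may assume that $M$ is large. Put $\Lambda=\log M$.

Consider one step from $p$ to $p'$, and let primes denote quantities evaluated at $p'$. Let $\hat p$ and $\hat q$ be the frequencies in the synthetic and in the external sample. Define
\[
h_s=-\log p(s),\qquad L=q\cdot h,\qquad\delta=y'-y,\qquad\zeta_s=\sqrt M\,\frac{\hat p(s)-p(s)}{y_s},
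\]
with $\zeta_s=0$ if $y_s=0$. Given the past, $\langle\zeta\rangle=0$, $\langle|\zeta|^2\rangle\le n$ and $\langle|\hat q-q|\rangle\le m^{-1/2}$.

\medskip
{\bf Size of a jump.} Suppose that $p>0$. We have $\log[p'(s)/p(s)]\le2\delta_s/y_s$, and $2y\cdot\delta=-|\delta|^2$ because $|y|=|y'|=1$. Since $p'$ is at least as likely as $p$,
\[
M|\delta|^2-2\sqrt M\,\zeta\cdot\delta\le m\,\hat q\cdot(h-h') .
\]
The left side is at least $-|\zeta|^2$, and also at least $\frac12M|\delta|^2-2|\zeta|^2$. Hence
\begin{equation}\label{eq:jump}
m\,\hat q\cdot h'\le m\,\hat q\cdot h+|\zeta|^2,\qquad M|\delta|^2\le4|\zeta|^2+2m\,\hat q\cdot(h-h') .
\end{equation}
We did not use the normalization of $\hat p$ and $\hat q$. So Eq.~\eqref{eq:jump} stays true if some synthetic counts are moved from $M\hat p$ to $m\hat q$.

\medskip
{\bf Size of the energies.} For any $p$, we claim that
\begin{equation}\label{eq:apriori}
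\hat q\cdot h'\le C\Lambda .
\end{equation}
Let $r(\epsilon)$ be the largest number such that every point of $\F$ is within $\epsilon$ of some $\tilde p\in\F$ with $\min_s\tilde p(s)\ge r(\epsilon)$. It is positive, because $\F$ has a finite $\epsilon$-net of strictly positive distributions. It is also a semialgebraic function. Hence $r(\epsilon)\ge\epsilon^a$ for some $a\ge1$ and all small $\epsilon$.

Put $\epsilon_j=M^{-(2a)^j}$. The intervals $(\epsilon_j^a,M\epsilon_j)$, $j=1,\dots,n+1$, are disjoint, so one of them contains none of the numbers $p'(s)$. For this $j$ take $\tilde p$ within $\epsilon_j$ of $p'$ with $\min_s\tilde p(s)\ge\epsilon_j^a$. Then $\tilde p(s)\ge(1-1/M)p'(s)$ for every $s$. Replacing $p'$ by $\tilde p$ therefore lowers the synthetic log-likelihood by at most $2$. Optimality of $p'$ gives $m\,\hat q\cdot h'\le ma\log(1/\epsilon_j)+2$, which proves Eq.~\eqref{eq:apriori}.

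\medskip
{\bf One step.} Let $G_t$ be the event that the external sample used to fit $p_t$ has $\hat q(s)\ge q(s)/2$ for all $s$. It fails with probability at most $ne^{-cm}$. Take $p=p_t$ and $p'=p_{t+1}$, and suppose that $G_t$ and $G_{t+1}$ hold. By Eq.~\eqref{eq:apriori}, all entries of $h$ and $h'$ are at most $C\Lambda$.

Put $u_s=v'_s/y'_s$. By Eq.~\eqref{eq:temp}, $u_s=h'_s/2+O(1)$. The vector $v'$ is tangent at $y'$ to a submanifold of $Y$. On this submanifold $|y|$ is constant and the likelihood is maximal at $y'$. Therefore
\[
p'\cdot u=0,\qquad(M\hat p+m\hat q)\cdot u=0 .
\]
Using $2y'_s\delta_s=p'(s)-p(s)+\delta_s^2$, we obtain
\[
2M\,v'\cdot\delta=m\,\hat q\cdot u+\sqrt M\sum_su_sy_s\zeta_s+M\sum_su_s\delta_s^2 .
\]
By Eq.~\eqref{eq:loglip}, $v$ varies by $O(\Lambda(|\delta|+1/M))$ on the segment from $y$ to $y'$. Thus $u_sy_s=v'_s-u_s\delta_s=v_s+O(\Lambda(|\delta|+1/M))$, and
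\begin{equation}\label{eq:balance}
2M(V'-V)=m\,\hat q\cdot u+\sqrt M\,v\cdot\zeta+O\big(\Lambda(1+|\zeta|^2+M|\delta|^2)\big).
\end{equation}
Here $\hat q\cdot u\ge L'/4-C$. The first inequality in Eq.~\eqref{eq:jump} gives $L'\le CL+2|\zeta|^2/m$. Also $\hat q\cdot(h-h')\le L-L'+C|\hat q-q|(L+L')$. So the second inequality gives
\[
M|\delta|^2\le2m(L-L')+Cm|\hat q-q|L+C|\zeta|^2 .
\]
Inserting these bounds in Eq.~\eqref{eq:balance}, we find, for a fixed constant $C_1$,
\begin{equation}\label{eq:onestep}
\begin{split}
\frac m4L'\le{}&2M(V'-V)+C_1\Lambda m(L-L')-\sqrt M\,v\cdot\zeta\\
&+C\Lambda m|\hat q-q|L+C(m+\Lambda|\zeta|^2).
\end{split}
\end{equation}

\medskip
{\bf Summing over time.} Let $L_t$ equal $L(p_t)$ on $G_t$ and zero otherwise, so that $0\le L_t\le C\Lambda$. Read Eq.~\eqref{eq:onestep} with $L_t,L_{t+1}$ in place of $L,L'$. Since $V$ and $v$ are bounded on $Y$, it also holds outside $G_t\cap G_{t+1}$ if we add $CM^2(1+|\zeta|)$ to the right side on that event. By Cauchy--Schwarz, the added term has mean at most $CM^2e^{-cm/2}\le C$.

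Now take expectations and sum over $1\le t\le T$. The first two terms on the right telescope and the third has mean zero. Hence
\[
\frac m4\sum_{t=1}^T\langle L_t\rangle\le C\Lambda\sqrt m\sum_{t=1}^T\langle L_t\rangle+C(M+\Lambda^2m+mT).
\]
If $m/\Lambda^2$ is large enough, the sum on the right is absorbed by the left side. For $T\ge M$ this gives $\sum_t\langle L_t\rangle\le CT$. Finally, $\langle\min\{\KL(q|p_t),M\}\rangle\le\langle L_t\rangle+Mne^{-cm}$, and Eq.~\eqref{eq:upper} follows. \qed

\section{An entropy for singular models}
\label{appB}

We prove Proposition~\ref{prop:V}. Notation is local to this appendix, and constants depend only on $Y$. We use cell decomposition and choice for semialgebraic sets~\cite{bcr}, Helly's theorem, and the following three results.
\begin{description}
\item[F1] If $f(\omega,t)$ is semialgebraic, with $t\in\R$, there are a constant $C$ and a semialgebraic family of finite nonempty sets $E_\omega$ such that, for $t\notin E_\omega$, $\partial_tf$ exists and $|\partial_tf|\le C|f|/\dist(t,E_\omega)$. Indeed, Parusi\'nski's preparation theorem~\cite{parusinski} writes $f$ piecewise as $a(\omega)|t-b(\omega)|^ru(\omega,t)$ with $1/2\le u\le2$. One then cuts further so that $\partial_tu$ is monotone in $t$ and of constant sign.
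\item[F2] (Rectilinearization~\cite{bm}.) Given finitely many polynomials $f_i$, a bounded semialgebraic set is a finite union of images $\varphi((0,1)^r)$. Here $\varphi$ is analytic near $[0,1]^r$, and each $f_i\circ\varphi$ is either zero or a monomial times an analytic function without zeros on $[0,1]^r$.
\item[F3] (Whitney extension~\cite{stein}.) Let $Z$ be closed and let $e:Z\to\R^n$ be bounded and Lipschitz, with $|e(x)\cdot(x'-x)|\le C|x'-x|^2$ on $Z$. Then some $W\in C^1(\R^n)$ has a bounded Lipschitz gradient equal to $e$ on $Z$.
\end{description}
Part (ii) of Lemma~\ref{lem:cells} below is a finite version of the extension property of Lipschitz stratifications~\cite{mostowski,parusinski}. The use of convex sets defined through finite configurations is borrowed from the theory of smooth selection~\cite{fil}.

\medskip
{\bf Pieces and motions.} Put $\Omega=[-1,2]^n$ and $k_j=(n+2)^j$. For a vector or scalar $h$ let $\lambda(h)=h\log(1/|h|)$, with $\lambda(0)=0$. We will choose compact semialgebraic sets
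\[
Y=Z_1\supset Z_2\supset\dots\supset Z_{N+1}=\emptyset
\]
whose differences $S_j=Z_j\setminus Z_{j+1}$ are submanifolds. The \emph{pieces} are the sets $S_j$ and $\Omega\setminus Y$. Let $T_y$ be the tangent space of $S_j$ at $y\in S_j$, and let $T_y=\R^n$ for $y\notin Y$. Put $d_j(y)=\min\{1,\dist(y,Z_j)\}$, with $d_{N+1}=1$.

A \emph{thermal $\kappa$-motion} of a finite set $F\subset\Omega$ is a choice of vectors $w_y\in T_y$, $y\in F$, such that for all $y,z\in F$ and all $s$,
\begin{equation}\label{eq:motion}
|w_y-w_z-\lambda(y-z)|\le\kappa|y-z|,\qquad|w_{y,s}-\lambda(y_s)|\le\kappa|y_s| .
\end{equation}
A \emph{Lipschitz $\kappa$-motion} is defined in the same way with $\lambda$ replaced by zero. The sum of a thermal and a Lipschitz motion is thermal, and the constants add.

\begin{lemma}\label{lem:cells}
The sets $Z_j$ can be chosen so that the following hold for $x\in S_j$ and $\ell=d_{j+1}(x)$.

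(i) $S_j$ is the graph of a $C^4$ map $\phi$ over an open subset of a coordinate subspace. This subset contains the ball of radius $c\ell$ around the base point of $x$. On that ball $|D^k\phi|\le C\ell^{1-k}$ for $1\le k\le4$.

(ii) If $\tau\in T_x$ and $|\tau|\le\ell$, every $F\subset\Omega$ with $x\in F$ and $|F|\le k_j$ has a Lipschitz $C$-motion with $w_x=\tau$.
\end{lemma}

\begin{proof}
Suppose that $Z_j$ has been defined and has dimension $d$. Up to a set of smaller dimension, it is a finite disjoint union of relatively open sets, each the graph of a semialgebraic $C^4$ map with bounded derivative over an open subset of a coordinate $d$-plane. To see this, sort its regular points by the coordinate plane onto which the tangent space projects with the largest determinant, and apply cell decomposition. We remove these graphs one at a time, each after deleting from it a set of dimension less than $d$. The dimension of what is left has then dropped, so the procedure ends. For $d=0$ the graphs are points and there is nothing to prove.

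Let $S$ be the graph to be removed from $Z_j$. The spaces $T_y$ are already defined on $(\Omega\setminus Z_j)\cup S$. Fix a base coordinate $t$, call the others $\omega$, and regard $x\in S$ as a function of $(\omega,t)$. For $F\subset(\Omega\setminus Z_j)\cup S$ with $x\in F$ and $|F|\le k_j$, let $\kappa(x,F)\in[0,\infty]$ be the infimum of the constants of its Lipschitz motions with $w_x=\partial_tx$. Put $\kappa(x)=\sup_F\kappa(x,F)$.

For $R\ge1$ choose, semialgebraically in $(x,R)$, a configuration $F(x,R)$ with
\[
\kappa(x,F(x,R))\ge\min\{R,\kappa(x)/2\},
\]
listed as a $k_j$-tuple that starts with $x$. Apply F1, with parameters $(\omega,R)$, to all coordinates of its points and of their differences. Add to the exceptional set $E_{\omega,R}$ the endpoints of the domain and the finitely many values of $t$ at which a point changes piece. For all other $t$, the $t$-derivatives of the points form a Lipschitz motion with constant $C/\dist(t,E_{\omega,R})$. Let $R\to\infty$, and let $E_\omega$ be the set of finite limits of the points of $E_{\omega,R}$. This is again a semialgebraic family of finite sets, and $\kappa(x)\le2C/\dist(t,E_\omega)$.

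Do this for each base coordinate. Apply F1 also to the partial derivatives of $\phi$ of orders one to three. Delete from the base the closure of all the exceptional sets obtained, which has dimension less than $d$. Let $S_j$ be the graph over the rest, and put $Z_{j+1}=Z_j\setminus S_j$.

A segment in the base that reaches the boundary lifts to a path of comparable length that reaches $Z_{j+1}$, because $D\phi$ is bounded. So the base point of $x\in S_j$ is at distance at least $2c\ell$ from that boundary. This proves (i), and it gives $\kappa(x)\le C/\ell$.

For (ii), the open ball $B(x,\ell)$ misses $Z_{j+1}$. A linear combination over the base coordinates therefore gives a Lipschitz $C$-motion of $F\cap B(x,\ell)$ with $w_x=\tau$. Its vectors have length $O(\ell)$. Multiply $w_y$ by $1-|y-x|/\ell$, and set $w_y=0$ outside the ball.
\end{proof}

\begin{lemma}\label{lem:thermal}
For every $k$ there is $\kappa$ such that every $F\subset\Omega$ with $|F|\le k$ has a thermal $\kappa$-motion.
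\end{lemma}

\begin{proof}
Apply F2 to each product of $k$ pieces, taking as polynomials all coordinates of the $k$ points and of their differences. On a cube $(0,1)^r$ consider the vector field $\partial=\sum_i\lambda(t_i)\,\partial/\partial t_i$. If $f$ is a monomial $\prod_it_i^{a_i}$ times a function without zeros, then
\[
\partial f=f\Big(\sum_ia_i\log(1/t_i)+O(1)\Big)=\lambda(f)+O(|f|).
\]
The image of $\partial$ under $\varphi$ assigns to each of the $k$ points a vector tangent to its piece. These vectors satisfy Eq.~\eqref{eq:motion}, because for any vector $h$ we have $\lambda(h_s)-\lambda(h)_s=h_s\log(|h|/|h_s|)=O(|h|)$. There are finitely many cubes, so the constant is uniform.
\end{proof}

\medskip
{\bf Admissible velocities.} For $x\in\Omega$ and $0\le j\le N$, let $\Gamma_j(x,\kappa)$ be the set of vectors $\gamma$ such that every $F\ni x$ with $|F|\le k_j$ has a thermal $\kappa$-motion with $w_x=\gamma$. It is a compact convex subset of $T_x$, bounded uniformly in $x$. It grows with $\kappa$ and shrinks with $j$. By Lemma~\ref{lem:thermal} with $k=(n+1)k_N$ and Helly's theorem, all these sets are nonempty once $\kappa$ is large.

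For $j\ge1$, $\gamma\in\Gamma_j(x,\kappa)$ and $y\in\Omega$, we have
\begin{equation}\label{eq:transport}
\dist\big(\gamma+\lambda(y-x),\,\Gamma_{j-1}(y,\kappa)\big)\le\kappa|y-x| .
\end{equation}
Indeed, for each $F\ni y$ with $|F|\le k_{j-1}$, consider the values of $w_y$ over all thermal $\kappa$-motions of $F\cup\{x\}$ with $w_x=\gamma$. These sets are compact and convex. Any $n+1$ of them intersect, because $(n+1)k_{j-1}+1\le k_j$. By Helly's theorem they have a common point, which proves Eq.~\eqref{eq:transport}.

\medskip
{\bf The induction.} For $j=N+1,\dots,1$ we construct $V_j\in C^1(\R^n)$ whose gradient $v_j$ has the following properties, with constants that may increase at each step.
\begin{description}
\item[a] $\dist(v_j(y),\Gamma_{j-1}(y,\kappa))\le Cd_j(y)$ for $y\in\Omega$.
\item[b] $v_j$ satisfies Eq.~\eqref{eq:loglip}.
\item[c] For each $x\notin Z_j$ there is a symmetric matrix $Q$ such that $y\mapsto v_j(y)-Qy$ is $C$-Lipschitz on $B(x,d_j(x)/2)$.
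\end{description}
We start from $V_{N+1}=0$. For $j=1$, property \textbf{a} says that $v_1(y)\in\Gamma_0(y,\kappa)$ on $Y$. This is tangency together with Eq.~\eqref{eq:temp}, so $V=V_1$ will prove the proposition.

Assume that $v=v_{j+1}$ is given. For $x\in S_j$, put $\ell=d_{j+1}(x)$, let $Q$ be the matrix in \textbf{c}, and let $\Pi_x$ be the orthogonal projection onto $T_x^\perp$. By \textbf{a} there is $\gamma\in\Gamma_j(x,\kappa)$ with $v(x)=\gamma+O(\ell)$. So the defect $e(x)=\Pi_xv(x)$ is $O(\ell)$.

\emph{Step 1: normal directions.} Let $|h|=\ell/4$. Property \textbf{a} at $x+h$, and Eq.~\eqref{eq:transport} from $x+h$ to $x$, give $\Pi_x[v(x+h)-\lambda(h)]=O(\ell)$. Moreover $v(x+h)=v(x)+Qh+O(\ell)$ and $\lambda(h)=h\log(1/\ell)+O(\ell)$. Hence
\begin{equation}\label{eq:normal}
\big\|\Pi_x[Q-\log(1/\ell)I]\big\|\le C,\qquad\big\|[Q-\log(1/\ell)I]\,\Pi_x\big\|\le C,
\end{equation}
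where the second bound is the transpose of the first.

\emph{Step 2: removing the defect.} Let $x'\to x$ in $S_j$ and put $r=|x'-x|$. Since $\Pi_x\gamma=0$,
\[
e(x')-e(x)=\Pi_{x'}[v(x')-v(x)]+(\Pi_{x'}-\Pi_x)[v(x)-\gamma]+\Pi_{x'}\gamma .
\]
By Lemma~\ref{lem:cells}(i), $\Pi_{x'}-\Pi_x=O(r/\ell)$, and both $\Pi_x(x'-x)$ and $\Pi_{x'}(x'-x)$ are $O(r^2/\ell)$. The first term has length at most $Cr+o(r)$, by \textbf{c} and Eq.~\eqref{eq:normal}. The second has length at most $Cr$. By Eq.~\eqref{eq:transport}, the third is $-\Pi_{x'}\lambda(x'-x)+O(r)$, so it too has length at most $Cr+o(r)$. Thus $\limsup|e(x')-e(x)|/r\le C$ at every $x\in S_j$, with a uniform $C$.

Set $e=0$ on $Z_{j+1}$. We claim that for $x\in S_j$ and $x'\in Z_j$,
\[
|e(x')-e(x)|\le Cr,\qquad|e(x)\cdot(x'-x)|\le Cr^2 .
\]
If $r<c\ell$, the first bound follows by applying the pointwise estimate along the lift of a base segment, and the second follows from $\Pi_x(x'-x)=O(r^2/\ell)$. If $r\ge c\ell$, both $e(x)$ and $e(x')$ are $O(r)$. Let $W$ be given by F3 on $Z_j$. Its gradient is bounded, is Lipschitz and vanishes on $Z_{j+1}$. So $|\nabla W|\le Cd_{j+1}$.

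\emph{Step 3: heating around $S_j$.} Let $\sigma$ be a regularized distance~\cite{stein}: it is smooth off $Z_{j+1}$ and comparable to $d_{j+1}$, with $|D^k\sigma|\le C_k\sigma^{1-k}$. Put $\rho=\dist(\cdot,Z_j)$. For a small constant $\epsilon$, consider the tube $\{y\notin Z_{j+1}:\rho\le2\epsilon\sigma\}$. After rescaling by $\ell$, the graphs in Lemma~\ref{lem:cells}(i) are uniformly $C^4$. So each $y$ in the tube has a unique nearest point $x\in S_j$, the number $\ell=d_{j+1}(x)$ is comparable to $\sigma(y)$, and
\[
\nabla(\rho^2/2)=y-x\in T_x^\perp,\qquad|D^2\rho^2|\le C,\qquad|D^3\rho^2|\le C/\ell .
\]
Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define $U=0$ on $Z_j$ and
\[
U=\tfrac12\,\chi\big(\rho/(\epsilon\sigma)\big)\,\rho^2\log(\sigma/\rho)
\]
elsewhere. In the tube, for $\rho>0$, differentiation gives
\[
\nabla U=(y-x)\log(\ell/\rho)+O(\rho),\qquad|D^2U|\le C(1+|\log\rho|),\qquad|D^3U|\le C/\rho .
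\]
In particular $U$ is $C^1$, and $\nabla U=0$ on $Z_j$. The gradient $\nabla U$ satisfies Eq.~\eqref{eq:loglip}: use the second bound if $\rho(y)\ge2|y-z|$, and the first one otherwise.

Now set $V_j=V_{j+1}-W+U$. Property \textbf{b} holds term by term. Property \textbf{c} holds with the Hessian of $U$ at the centre of the ball added to $Q$.

It remains to check \textbf{a}. Outside the tube, $d_j\ge cd_{j+1}$ and $|v_j-v|\le Cd_{j+1}$, so \textbf{a} is inherited from $v$. For $x\in S_j$, the vector $v_j(x)=v(x)-e(x)$ differs from $\gamma$ by an element of $T_x$ of length $O(\ell)$. By Lemma~\ref{lem:cells}(ii), $v_j(x)\in\Gamma_j(x,\kappa+C)$. For $y$ in the tube with nearest point $x$, Eq.~\eqref{eq:normal} gives
\[
v_j(y)-v_j(x)=Q(y-x)+(y-x)\log(\ell/\rho)+O(\rho)=\lambda(y-x)+O(\rho).
\]
Since $\rho=d_j(y)$ there, Eq.~\eqref{eq:transport} yields \textbf{a}. \qed

\section{The case of the cusp model}
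\label{appC}

We prove Theorem~\ref{thm:lower} for the model of Eqs.~\eqref{eq:model}--\eqref{eq:wg}. Take $\varepsilon=\min\{1/16,10^{-9}/K\}$ and an integer $A\ge6000(\beta+1)/\varepsilon$. Let $q$ be the distribution with parameter $1-8\varepsilon$. Then
\[
q(3)=q(4)=\varepsilon,\qquad q(1)+q(2)=2\varepsilon,\qquad q(0)\ge1/2 .
\]
Put $\Lambda=\log M$ and $\mu=m\varepsilon$. Asymptotic notation refers to $M\to\infty$ with the model fixed. Away from the point mass, the parameter is recovered from
\begin{equation}\label{eq:recover}
\theta=2\,\frac{p(1)-p(2)}{p(1)+p(2)} .
\end{equation}

\medskip
{\bf One step near the cusp.} Write $x=\theta^2$, $\nu=Mx$ and $J=Mx^2$. The estimates that follow are uniform over $1\le m\le K\Lambda^2$ and over the region
\begin{equation}\label{eq:region}
\nu\ge\nu_0\equiv m^3\Lambda^{3/2},\qquad J\le\Lambda^3 .
\end{equation}
Let $k_\pm=k_1\pm k_2$. Write the synthetic part of $k_+$ as $\nu+\sqrt\nu\,\zeta_+$, and that of $k_-$ as $\nu\theta/2+\sqrt\nu\,\zeta_-$. Call the step \emph{typical} if $\zeta_\pm^2\le m\Lambda^{5/4}$ and at most $m$ synthetic samples fall in $\{3,4\}$. By Bernstein's inequality and a union bound, this fails with probability at most
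\begin{equation}\label{eq:atypical}
4e^{-cm\Lambda^{5/4}}+(2Mx^A)^{m+1}\le M^{-Am/4}.
\end{equation}
We analyse the chain in which each step is conditioned to be typical. It can be coupled to agree with the true chain up to the first atypical step. The conditioning does not affect the external sample. Since $\zeta_\pm$ have bounded fourth moments, it leaves $\sqrt\nu\langle\zeta_+\rangle=o(1)$, $\langle\zeta_+^2\rangle=1+o(1)$ and $\langle\zeta_-^2\rangle=O(1)$.

Apply Eq.~\eqref{eq:jump}, counting the synthetic samples in $\{3,4\}$ as external. All energies are at most $2A\Lambda$, so $M|\delta|^2=O(m\Lambda^{5/4})=o(\nu)$. Hence $p'(s)/p(s)\to1$ for $s=1,2$. By Eq.~\eqref{eq:recover}, $\theta'\to0$, and thus $x'=x(1+o(1))$.

For $0<|\theta'|<1/4$ the log-likelihood is, up to a constant,
\[
k_0\log(1-x'-x'^A-x'^{2A})+(k_++a)\log x'+k_1\log(1+\theta'/2)+k_2\log(1-\theta'/2).
\]
Here $a=A(k_3+2k_4)$ if $\theta'>0$, and $a=A(2k_3+k_4)$ if $\theta'<0$. The likelihood equation reads
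\[
k_0\,\frac{x'+Ax'^A+2Ax'^{2A}}{1-x'-x'^A-x'^{2A}}=k_++a+\frac{\theta'}4\,\frac{k_--k_+\theta'/2}{1-x'/4}.
\]
Multiply by $1-x'$ and use $k_0+k_+=M+O(m)$ and $|\theta'|=|\theta|(1+o(1))$. This gives
\begin{equation}\label{eq:drift}
\begin{gathered}
M(x'-x)=\sqrt\nu\,\zeta_++b,\\
b=k_+^{\rm ext}+a-\frac J4\,\mathbf 1\{\theta\theta'<0\}+O(\sqrt J|\zeta_-|)+o(1+J),
\end{gathered}
\end{equation}
where $k_+^{\rm ext}$ is the external part of $k_+$. The negative term is the ratchet.

To find the branch of $\theta'$, subtract the log-likelihood at $-|\theta'|$ from that at $|\theta'|$. The difference is
\[
A(k_3-k_4)\log(1/x')+k_-\log\frac{2+|\theta'|}{2-|\theta'|}.
\]
We have $\log(1/x')>\Lambda/3$. If $J\ge\Lambda$ and $|\zeta_-|\le\sqrt J/4$, the second term has modulus at most $J$. In that case
\begin{equation}\label{eq:switch}
A\Lambda|k_3-k_4|\ge3J\quad\Longrightarrow\quad\operatorname{sign}\theta'=\operatorname{sign}(k_3-k_4).
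\end{equation}

Put $z=x'/x-1$. By Eq.~\eqref{eq:drift}, $\sqrt\nu\,z=\zeta_++o(1)$. For any exponent $\alpha$ with $\alpha^2m\Lambda^{5/4}=o(\nu)$, Taylor's formula therefore gives
\begin{equation}\label{eq:power}
\big\langle(x'/x)^\alpha\big\rangle-1=\frac\alpha\nu\Big[\langle b\rangle+o(1)+\frac{\alpha-1}2\,(1+o(1))\Big].
\end{equation}

\medskip
{\bf The inner wall.} Suppose that $\nu\ge\nu_0$ and $J\le M^{-1/4}$. Then $\langle b\rangle\ge2A\mu-o(1)$. Eq.~\eqref{eq:power} applies with $\alpha=-A\mu$, and shows that $x^{-A\mu}$ is a supermartingale in this range. An excursion below $x=M^{-2/3}$ starts above $M^{-2/3}/2$, because $z=o(1)$. By optional stopping, it gets below $M^{-5/6}$ with probability at most
\begin{equation}\label{eq:inner}
(2M^{-1/6})^{A\mu}.
\end{equation}

\medskip
{\bf The outer wall.} Put $J_1=\frac13A\Lambda\max\{1,\sqrt\mu\}$ and $\mu_*=\min\{\mu,\sqrt\mu\}$, and suppose that $J_1/5\le J\le J_1$. The external part $\Delta$ of $k_3-k_4$ is a symmetric integer variable with $\langle\Delta^2\rangle=2\mu$ and $\langle\Delta^4\rangle\le2\mu+12\mu^2$. By the Paley--Zygmund inequality,
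\[
P\big\{|\Delta|\ge\max\{1,\sqrt\mu\}\big\}=P\{\Delta^2\ge\mu\}\ge\frac\mu{2+12\mu}\ge\frac{\min\{1,\mu\}}{14}.
\]
Independently of $\Delta$, with probability $1-o(1)$ we have $|\zeta_-|\le\sqrt J/4$ and no synthetic sample falls in $\{3,4\}$. By Eq.~\eqref{eq:switch}, the branch changes with probability at least $\min\{1,\mu\}/30$. Since $\mu\ge\varepsilon$ and $J\to\infty$, Eq.~\eqref{eq:drift} gives
\[
\langle b\rangle\le6A\mu-(1-o(1))\frac{J\min\{1,\mu\}}{120}\le6A\mu-\frac{A\Lambda\mu_*}{2000}.
\]
The assumption $m\le K\Lambda^2$ implies $\mu\le10^{-9}\Lambda^2$, so $\mu\le\mu_*\Lambda/30000$ for large $M$. Hence $\langle b\rangle\le-\alpha$ with $\alpha=A\Lambda\mu_*/4000$. Here $\nu\ge\sqrt M$, so Eq.~\eqref{eq:power} applies and $x^\alpha$ is a supermartingale. An excursion above $J=J_1/5$ must double $x$ in order to get above $J_1$. This has probability at most
\begin{equation}\label{eq:outer}
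2^{-\alpha}\le M^{-A\mu_*/6000}.
\end{equation}

\medskip
{\bf Proof of part (a).} Start anywhere in the \emph{core} $M^{-2/3}\le x\le2M^{-2/3}$. The set where $x\ge M^{-5/6}$ and $J\le J_1$ lies in the region \eqref{eq:region}, and $p(0)\ge1-M^{-1/3}$ on it. To leave it, the chain needs an atypical step or an excursion through one of the two walls. As $\mu_*\ge\varepsilon\sqrt m$, each of the bounds \eqref{eq:atypical}, \eqref{eq:inner} and \eqref{eq:outer} is at most $M^{-(\beta+1)\sqrt m}$. A union bound over the time of the step, or of the start of the excursion, proves Eq.~\eqref{eq:trap}.

\medskip
{\bf Reaching the core.} Now fix $m\le m_0$ and $0<r<1/4$, and let $\mathcal B=\{r\le|\theta|\le1-r\}$. We show that there is an integer $\gamma$, depending only on $m_0$, such that for large $M$ the chain started anywhere in $\mathcal B$ reaches the core within $M^\gamma$ steps with probability at least $M^{-\gamma}$. It does so through the far end of a loop, where the model does not depend on $A$. We treat $\theta>0$. The other case is its mirror image, since we only use the properties of $q$ listed above.

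\emph{Stage 1: along the loop.} Consider the interval where $\theta\ge r/2$ and $\bar\nu\equiv Mw(\theta)\ge\Lambda^{3/2}$. There $p(1),\dots,p(4)$ and $w$ are all comparable to $1-\theta$. Condition each step on $|\zeta|^2\le\Lambda^{5/4}$, with $\zeta$ as in Appendix~\ref{appA}. This fails with probability at most $e^{-c\Lambda^{5/4}}$, which is smaller than any power of $1/M$. Eq.~\eqref{eq:jump} gives $M|\delta|^2=o(\bar\nu)$. Hence $w'/w\to1$ and, by Eq.~\eqref{eq:recover}, $\theta'-\theta\to0$. So the relative step, now defined as $z=(\theta'-\theta)/(1-\theta)$, is $o(1)$.

The first three $z$-derivatives of $\log p(s)$ are $O(1)$ for $s\ge1$ and $O(w)$ for $s=0$. Let $\Sigma$ be the score of the synthetic sample at $z=0$. Then $|\Sigma|\le C\sqrt{\bar\nu}\,|\zeta|$. Before conditioning, $\Sigma$ has mean zero and a variance $\mathcal I$ comparable to $\bar\nu$. The lower bound on $\mathcal I$ comes from Eq.~\eqref{eq:recover} for $\theta\le3/4$, and from $w=(1-\theta)/8$ beyond. The likelihood equation is
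\[
0=\Sigma+O(1)+z\big[-\mathcal I+O(1+\sqrt{\bar\nu}\,|\zeta|+\bar\nu|z|)\big].
\]
The bracket is $-\mathcal I(1+o(1))$, so $z=O((1+|\zeta|)/\sqrt{\bar\nu})$. Substituting back, $z=\Sigma/\mathcal I+O((1+|\zeta|^2)/\bar\nu)$. Thus
\[
|\langle z\rangle|\le C/\bar\nu,\qquad\langle z^2\rangle\ge c/\bar\nu .
\]
For $\theta\ge3/4$ these two constants depend only on $m_0$.

Define $\Phi$ by $\Phi(0)=0$, $\Phi'(0)=1$ and $(1-\theta)\Phi''=\alpha(\theta)\Phi'$. Choose the continuous function $\alpha(\theta)$ so large that $\langle z\rangle+\frac13\alpha(\theta)\langle z^2\rangle\ge1/\bar\nu$. On $[7/8,1)$ it can be taken equal to an integer $\alpha_0$ that depends only on $m_0$. By Taylor's formula,
\[
\langle\Phi(\theta')-\Phi(\theta)\rangle\ge(1-\theta)\Phi'(\theta)/\bar\nu\ge c/M .
\]
Moreover, $0\le\Phi\le CM^{\alpha_0}$ up to and including the exit from the interval. Start from $\theta\ge r$. By optional stopping, the exit is at the right end with probability at least $cM^{-\alpha_0}$, and the mean exit time is at most $CM^{\alpha_0+1}$. So with probability at least $cM^{-\alpha_0}/2$ the chain arrives, within $M^{2\alpha_0+2}$ steps, at a point near $\theta=1$ with $\bar\nu=\Lambda^{3/2}(1+o(1))$.

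\emph{Stage 2: through the tip.} Require that in the next steps all external samples equal $0$, and that $(k_1,k_2,k_3,k_4)$ runs first through
\[
j^2(3,1,2,2),\qquad j=\lfloor\sqrt{\bar\nu/2}\rfloor,\dots,2,1,
\]
and then through
\[
j^2(1,1,0,0),\qquad j=1,2,\dots,\lceil\sqrt{2\nu_0}\rceil .
\]
For each of these vectors the model contains a $\tilde p$ with $(M+m)\tilde p(s)=k_s+o(1)$ for all $s$. The divergence of the empirical distribution from $\tilde p$ is then $o(1/M)$, and the ML fit does at least as well. The divergence dominates the squared distance between square roots, so the fit has $\sqrt{Mp'(s)}=\sqrt{k_s}+o(1)$ for $s\ge1$.

At every step, therefore, the square root of each prescribed count is within $O(1)$ of the square root of its mean, and the mean is at least $1/2$ when the count is positive. By Stirling's formula the step has probability at least $c\prod_{s\ge1}(1+k_s)^{-1/2}\ge c\Lambda^{-3}$. There are $O(\Lambda^{3/4})$ steps, so the whole sequence has probability $M^{-o(1)}$. By Eq.~\eqref{eq:recover} it ends on the cusp, with $3\nu_0\le\nu\le5\nu_0$.

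\emph{Stage 3: into the core.} From there, the supermartingale $x^{-A\mu}$ shows that $\nu$ falls below $\nu_0$ before the core is reached with probability at most $1/9$. Until one of these happens, $\langle x'-x\rangle\ge1/M$, so the mean waiting time is at most $2M^{1/3}$. The chain cannot jump over the core in a typical step. Hence it reaches the core within $M$ steps with probability at least $1/2$.

The three stages together prove the claim with $\gamma=2\alpha_0+3$.

\medskip
{\bf Proof of part (b).} We require $\beta>2\gamma$, a condition that involves only $m_0$. Each time the chain is in $\mathcal B$ and no trial is running, start a trial of $M^\gamma$ steps. A trial reaches the core with probability at least $M^{-\gamma}$. So, from any initial state, the mean number of visits to $\mathcal B$ before the core is reached is at most $M^{2\gamma}$.

Once in the core, the chain avoids $\mathcal B$ for $M^\beta$ steps with probability at least $1-3/M$, by the proof of part (a). Any block of $M^\beta$ steps therefore contains on average at most $M^{2\gamma}+3M^{\beta-1}$ visits to $\mathcal B$. Outside $\mathcal B$ we have $1-p(0)\le r$. Covering $1\le t\le T$ by at most $2T/M^\beta$ blocks, we obtain, for all $p_0$ and all $T\ge M^\beta$,
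\[
\frac1T\sum_{t=1}^T\langle1-p_t(0)\rangle\le r+\frac8M .
\]
Letting $M\to\infty$ and then $r\to0$ proves Eq.~\eqref{eq:stat}. \qed

\end{document}
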